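# Perfect retrieval in continuous Hopfield networks with tanh response: a classification of the memory sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory is *perfect* if every cue with a unique nearest stored pattern converges to that pattern. We determine, up to similarity in L², all finite sets of at least two patterns that a continuous Hopfield network can retrieve perfectly. The network has tanh response, a bounded symmetric kernel and no external input. Nothing is assumed about the learning rule or the values of the patterns. The answer consists of the orthogonal products of cross-polytopes, balanced winners-take-all codes, and one exceptional configuration, the cuboctahedron. We first show that perfect retrieval forces the symmetry of a finite reflection group. Then we find the orbits compatible with stability and construct a perfect network for each. For five or more orthogonal two-valued patterns, some kernel is perfect at some amplitude if and only if an independence condition holds, and then the Hebb rule is perfect at all small amplitudes. Finally, for two-valued patterns, we prove a quantitative obstruction that also covers asymmetric kernels.

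**Keywords:** associative memory, continuous topology, Hopfield model, basins of attraction, Voronoi cells, reflection groups.

## 1 Introduction

The networks of Little [2] and Hopfield [3][4] store patterns as attractors of a dissipative dynamics. Their intended task is to return the stored pattern that most resembles the cue [5, Ch. 2]. In geometric terms, the basins of attraction should be the Voronoi cells of the memories. The usual guarantees are weaker. They place a ball inside each basin, as in the work of Komlós and Paturi [6]. Outside these balls there may be spurious attractors, studied by Amit, Gutfreund and Sompolinsky [7] and by Gayrard [8].

In [1] the graded response model is extended to a continuum of neurons, so that their number ceases to be a limitation. Theorem 5.1 of that paper asserts that the basin of an orthogonal memory contains a ball reaching halfway to the neighbouring memories. This fails for some orthogonal families. If the first sixteen Walsh functions are stored, reversing a memory on one of the sixteen intervals gives another attractor inside the ball. Nevertheless, the assertion points to a basic question. With infinitely many neurons and free choice of synapses, when can the intended task be carried out exactly?

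In this paper we answer that question for the tanh response by listing the possible shapes of the memory set. The list contains two infinite families, one exceptional configuration, and their products. One consequence is that three or more linearly independent patterns, stored with their negatives, can be retrieved perfectly only if they are orthogonal.

The closest earlier results concern particular networks. Majani, Erlanson and Abu-Mostafa [9][10] showed that a Hopfield network can select its k largest inputs, and so decode a constant weight code. Our balanced family is a variant of theirs. The independent Hebbian patterns that realize the cross-polytopes are those of [7]. Higher order and softmax memories [11] lie outside the model considered here. Our passage from an identity between tanh units to a symmetry is related to Sussmann's uniqueness theorem for finite feedforward networks [12]. We know of no earlier classification over all kernels, nor of the cuboctahedral network.

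Section 2 gives the definitions and the main theorem. Section 3 derives the reflection symmetry, Section 4 classifies the orbits, and Section 5 constructs the networks. Section 6 treats orthogonal memories and Section 7 approximate retrieval. Section 8 returns to finite networks.

## 2 Definitions and first properties

Let $K$ be a compact metric space with a Borel probability measure. Inner products and norms are those of $L^2(K)$. A *kernel* is a bounded measurable function $T$ on $K\times K$, identified with its integral operator. Kernels are symmetric except in Section 7. The dynamics of [1], with the gain absorbed into $T$, is

$$\dot v=-v+g(Tv),\qquad g=\tanh. \tag{1}$$

The *cues* are the elements of $B=\{v:|v|\le1\}$, which is forward invariant. An *attractor* is an equilibrium that attracts an $L^2$ neighbourhood of itself. Every equilibrium satisfies $\|v\|_\infty<1$.

Put $G(y)=\int_0^y\operatorname{artanh}$ and $\Phi=\log\cosh$. Then $G(g(h))=hg(h)-\Phi(h)$, and $G''(y)=1/(1-y^2)$ is even and strictly convex. The energy

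$$H(v)=-\tfrac12(Tv,v)+\int G(v)$$

decreases strictly along nonconstant trajectories in $B$, because $\dot H=-\int(Tv-G'(v))(g(Tv)-v)$. For $\lambda>1$ we write $V=V(\lambda)$ for the positive solution of $V=g(\lambda V)$.

Let $\mathcal M$ be a finite set of at least two attractors, called *memories*. A cue is *well retrieved* if it has a unique nearest memory and converges to it. We call $\mathcal M$

- *perfect* if every cue with a unique nearest memory is well retrieved;
- *weakly perfect* if the well retrieved cues are weakly dense in $B$.

Perfect sets are weakly perfect. If the measure has no atoms, the $\pm1$-valued functions are weakly dense in $B$. In that case it is enough, for weak perfection, that the $\pm1$-valued cues with a unique nearest memory be well retrieved.

We shall meet the following configurations:

- $\mathsf X_p=\{\pm e_1,\dots,\pm e_p\}$, $p\ge1$, the cross-polytope.
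- $\mathsf S_n$, $n\ge2$, the vectors in $\mathbb R^n$ with $\lfloor n/2\rfloor$ entries $1$, equally many entries $-1$, and one entry $0$ if $n$ is odd.
- $\mathsf Q$, the twelve permutations of $(\pm1,\pm1,0)$, the cuboctahedron.

A *product* is the set of sums of elements of such configurations, placed in mutually orthogonal subspaces with arbitrary positive scales. Two sets are *similar* if a multiple of a linear isometry between their spans carries one onto the other.

**Theorem 2.1:**

(a) Every weakly perfect set of memories of (1) is similar to a product of factors $\mathsf X_p$, $\mathsf S_n$ and $\mathsf Q$.

(b) If the measure has no atoms, every such product is similar to a perfect set of memories of (1), for a kernel that is constant on the products of finitely many patches.

Until the end of Section 4, $\mathcal M$ is weakly perfect. We write $C_u$ for the open Voronoi cell of $u\in\mathcal M$.

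**Lemma 2.2:**

(a) Each set $\overline{C_u}\cap B$ is forward invariant.

(b) Every attractor belongs to $\mathcal M$. In particular $\mathcal M=-\mathcal M$.

(c) $H$ attains its minimum on $B$, and every minimizer belongs to $\mathcal M$.

**Proof:** The local field $h=Tv$ obeys a closed equation and determines $v$:

$$\dot h=-h+Tg(h),\qquad v(t)=e^{-t}v(0)+\int_0^te^{r-t}g(h(r))\,dr. \tag{2}$$

Since $T$ is compact, weak convergence $v_n(0)\to v(0)$ in $B$ implies

$$\|v_n(t)-v(t)-e^{-t}(v_n(0)-v(0))\|\to0. \tag{3}$$

Hence the flow is weakly continuous on $B$. Taking $t$ large, we also see that the basin of any attractor is weakly open in $B$. Such a basin contains a well retrieved cue, which proves (b).

The basin of $u$ in $B$ and the set $C_u\cap B$ are weakly open and contain the same well retrieved cues. They therefore have the same weak closure, namely $\overline{C_u}\cap B$. This proves (a).

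On $B$, the energy is norm continuous and weakly lower semicontinuous. So minimizers exist, and they are equilibria. A weakly convergent minimizing sequence converges in norm, because $G(y)-y^2/2$ is convex.

Suppose that a minimizer $z$ is not a memory. By (3), it is a norm limit of points in the basin of a single $u\in\mathcal M$. For small $\delta$, their trajectories cross the sphere $\|v-u\|=\delta$. The crossing points form a minimizing sequence, so this sphere contains an equilibrium. That is impossible, since $u$ is an attractor. ∎

## 3 Perfect retrieval implies reflection symmetry

Let $E=\operatorname{span}\mathcal M$, let $P$ be the orthogonal projection onto $E$, and let $R=T(L^2)\subset L^\infty$.

Call two memories *adjacent* if they are exactly the nearest memories of some point of $\Omega=\{v\in E:\|v\|_\infty<1\}$. This is a convex open subset of $E$ containing $\mathcal M$. Points with three nearest memories lie in finitely many affine subspaces of codimension two. Hence the adjacency graph is connected.

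**Lemma 3.1:** If $u,u'$ are adjacent and $\alpha=u-u'$, then $\|u\|=\|u'\|$ and

$$(g(Tv),\alpha)=0\quad\text{for all }v\perp\alpha. \tag{4}$$

**Proof:** The bisector of $u,u'$ is the hyperplane $(v,\alpha)=b$, where $b=(\|u\|^2-\|u'\|^2)/2$. Let $z\in\Omega$ witness the adjacency, and let $y\perp\alpha$ be bounded. For small $t$, the point $z+ty$ lies in the forward invariant set $\overline{C_u}\cap\overline{C_{u'}}\cap B$, so its velocity is orthogonal to $\alpha$. By analyticity in $t$ and density,

$$\int_K\alpha\,g(Tv)=b\quad\text{whenever }(v,\alpha)=b. \tag{5}$$

It remains to exclude $b\ne0$. Let $K_0$ be the set of $x$ for which $T(x,\cdot)=\phi(x)\alpha$ with a scalar $\phi(x)$. Choose $y\perp\alpha$ such that $Ty\ne0$ a.e. outside $K_0$. By Fubini's theorem, a nondegenerate Gaussian vector in $\alpha^\perp$ has this property almost surely. Averaging (5) at $v\pm ty$ and letting $t\to\infty$ shows that (5) also holds with $K_0$ in place of $K$.

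Thus $\alpha_0=\alpha1_{K_0}\ne0$. By symmetry of $T$, the function $T\alpha_0$ is a multiple of $\alpha$. Apply both identities to $v=b\alpha_0/\|\alpha_0\|^2$, and write $Tv=c\alpha$. Then $c\ne0$ and $\int_{K\setminus K_0}\alpha g(c\alpha)=0$, so $\alpha=\alpha_0$.

Now $T\alpha$ is a multiple of $\alpha$, and it equals $\phi\|\alpha\|^2$ on $K_0$. Hence $\phi=c_0\alpha$ there. For every $v$ we obtain

$$(g(Tv),\alpha)=f((v,\alpha)),\qquad f(t)=\int\alpha\,g(c_0t\alpha).$$

Since $f(b)=b$, we have $c_0>0$. So $f$ is odd and strictly concave on $(0,\infty)$, and its only fixed points are $0,\pm b$. But the equilibria $u,u'$ give the fixed points $b\pm\|\alpha\|^2/2$, one of which exceeds $|b|$ in modulus. Therefore $b=0$. ∎

All memories thus have the same norm. The Voronoi cells are cones, and adjacent pairs are the edges of the polytope $\operatorname{conv}\mathcal M$. We also call the vectors $\alpha$ *edges*. Let $s_\alpha$ be the orthogonal reflection of $L^2$ in $\alpha^\perp$, and let $W$ be the group these reflections generate.

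**Theorem 3.2:** $W$ is finite, commutes with $T$, and has $\mathcal M$ as an orbit. Moreover $E\subset R$, and

$$\int F(sh_1,\dots,sh_r)=\int F(h_1,\dots,h_r) \tag{6}$$

for all $s\in W$, all $h_i\in R$, and all locally bounded Borel functions $F$ with $F(-y)=F(y)$.

**Proof:** No odd Taylor coefficient of tanh vanishes. So (4) gives

$$\int\alpha\,(Tv)^{2i+1}=0\qquad(v\perp\alpha,\ i\ge0).$$

The case $i=0$ shows that $T\alpha=\lambda\alpha$ for some $\lambda$, and hence that $s_\alpha$ commutes with $T$. Also

$$\lambda\alpha=G'(u)-G'(u'), \tag{7}$$

which implies $\lambda>1$. The edges span $E$, since $2u=u-(-u)$ is a sum of edges. Therefore $E\subset R$, and $R\cap\alpha^\perp=T(\alpha^\perp)$.

Put $z=(u+u')/2\in R\cap\alpha^\perp$, and let $k\in R\cap\alpha^\perp$. By polarization, $\int\alpha\,Y(k,z)=0$ for every odd polynomial $Y$ in two variables. Compactly supported signed measures are determined by their moments, so the same holds for bounded odd Borel $Y$.

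Where $\alpha\ne0$, equation (7) says that $G''$ has mean $\lambda$ on the interval with centre $z$ and length $|\alpha|$. By strict convexity, this mean increases strictly with the length. Hence $|\alpha|=a(z)$ wherever $\alpha\ne0$, for a positive even Borel function $a$. For an even polynomial $F$ in one variable,

$$F(k+t\alpha)-F(k-t\alpha)=\alpha\,\frac{F(k+ta(z))-F(k-ta(z))}{a(z)}.$$

The fraction is odd in $(k,z)$ and bounded on their range, so the left side has integral zero.

Consequently, for each $h\in R$, the functions $h$ and $s_\alpha h$ have the same law after multiplication by an independent fair sign. The Cramér–Wold theorem now gives (6).

Let $s=s_\alpha$. By (6), $(g(sh),sk)=(g(h),k)$ for $h,k\in R$, and so $Tg(sh)=sTg(h)$. Thus $s$ is a symmetry of the field equation in (2). For any memory $v$ and any $h\in R$, (6) also gives

$$sv=g(sTv),\qquad \|g(sh)-sv\|=\|g(h)-v\|.$$

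By (2), $sv$ is an attractor, and hence a memory. So $W$ permutes $\mathcal M$ and fixes $E^\perp$, which makes it finite. It is transitive because $s_\alpha$ exchanges $u$ and $u'$. ∎

### 3.1 The values taken by a neuron

We use the standard theory of finite reflection groups [13]. The decomposition into irreducible components gives

$$W=\prod W_j,\qquad E=\bigoplus E_j,\qquad \mathcal M=\sum\mathcal M_j.$$

Each $\mathcal M_j=-\mathcal M_j$ is a $W_j$-orbit, and its edge reflections generate $W_j$. By irreducibility, $T$ acts on $E_j$ as a scalar $\lambda_j>1$.

The *type* of neuron $x$ is the vector $\xi(x)\in E$ such that $u(x)=(u,\xi(x))$ for all $u\in E$. We have $\int\xi\otimes\xi=I_E$. By (6), the law of $\xi$, symmetrized under $\xi\mapsto-\xi$, is $W$-invariant.

**Lemma 3.3:** For a.e. $x$ with $\xi_j(x)\ne0$, the set $\{u(x):u\in\mathcal M_j\}$ is either a pair $\{\pm a\}$ or the triple $\{0,\pm V(\lambda_j)\}$. In the second case $\xi(x)\in E_j$.

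**Proof:** Fix the other components of a memory, and let $c$ be their total value at $x$. Every value $y=u(x)$ satisfies $G'(c+y)=c'+\lambda_jy$, with the same $c'$. Since $G''$ is strictly convex, there are at most three such values. They form a symmetric set.

If they are $0,\pm a$, then $G''$ has equal means on $[c-a,c]$ and $[c,c+a]$. This forces $c=0$, and then $c'=0$ and $a=V(\lambda_j)$. As $c=0$ for every choice of the other components, these all vanish at $x$. ∎

### 3.2 Consequences of minimal energy

By (6) and Lemma 2.2(c), the memories are exactly the minimizers of $H$. The next lemma lets us use this without knowing $T$ outside $E$.

**Lemma 3.4:** Let $v\in\mathcal M$.

(a) If $y=Y(\xi)$, where $Y$ is bounded and odd and $\sum_{s\in W}Y\circ s=0$, then $Ty=TPy$.

(b) For $w\in E_j$, let $\bar w(x)$ be the mean of $(w,\eta)$ over $\eta\in W\xi(x)$, with weights $1-(v,\eta)^2$. Then

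$$\lambda_j\int(1-v^2)(w-\bar w)^2\le\|w\|^2. \tag{8}$$

If $w$ is a root of $W$ orthogonal to $v$, then $\bar w=0$.

(c) Let $v'\in E$ satisfy $-v'\in Wv'$, $(Tv',v')=(Tv,v)$ and $\int\Phi(Tv')\ge\int\Phi(Tv)$. Then $v'\in\mathcal M$.

**Proof:** (a) Every $k\in R\cap E^\perp$ is fixed by $W$. Averaging (6) over $W$ gives $(y,k)=0$. The self-adjoint operator $T(I-P)$ has its range in $R\cap E^\perp$, so it annihilates $y$.

(b) The function $y=(1-v^2)(w-\bar w)$ satisfies (a). Call the integral in (8) $A$. Then $(y,w)=A$, because $y\bar w$ averages to zero on each orbit. The second variation of $H$ at $v$ is nonnegative, so

$$A=\int G''(v)y^2\ge(TPy,Py)\ge\lambda_jA^2/\|w\|^2.$$

If $w$ is a root orthogonal to $v$, its reflection preserves the weights and reverses $(w,\eta)$. Hence $\bar w=0$.

(c) The function $y=g(Tv')$ satisfies (a), and therefore

$$H(y)=\tfrac12(Tv',v')-\int\Phi(Tv')-\tfrac12\big(T(Py-v'),Py-v'\big).$$

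The minimum energy is $H(v)=\frac12(Tv,v)-\int\Phi(Tv)$. Since $T$ is positive definite on $E$, it follows that $Py=v'$ and that $y$ is a minimizer. Thus $y\in\mathcal M\subset E$, and $v'=y$. ∎

## 4 Classification of the memory sets

Let $\mathcal O=Wv=-\mathcal O$ be a nonzero orbit of an irreducible finite reflection group of rank $d\ge2$. Assume that the edge reflections of $\mathcal O$ generate $W$. Call $\eta\ne0$ *admissible* if $(\cdot,\eta)$ takes at most three values on $\mathcal O$. We shall use repeatedly that the sums $c\pm a_1\pm a_2\pm a_3$, with all $a_i\ne0$, take at least four values.

**Lemma 4.1:** Suppose that there are $a>0$ and a $W$-invariant finite measure $\omega$ on admissible vectors such that $\int\eta\otimes\eta\,d\omega=I$, $(v,\eta)\in\{0,\pm a\}$ a.e., and

$$\theta(w):=|w|^{-2}\int_{(v,\eta)\ne0}(w,\eta)^2\,d\omega>\tfrac13$$

for every root $w\perp v$. Then $\mathcal O$ is similar to $\mathsf X_p$, $\mathsf S_n$, $\mathsf Q$, or one of the following:

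1. the permutations of $(\pm1,\dots,\pm1,0)$, with $d\ge4$ and group $B_d$ or $D_d$;
2. the vectors in $\{\pm1\}^d$ with product $1$, with $d\ge6$ even and group $D_d$;
3. the vectors $e_i-e_l$ in $\mathbb R^n$, $i\ne l$, with $n\ge5$ and group $A_{n-1}$.

The hypothesis holds whenever some admissible vector takes only two values.

**Proof:** For the last assertion, take a multiple of the counting measure on the orbit of that vector. Then $\theta=1$.

The admissible vectors span the space. Fixing the values of $d-1$ independent ones leaves a line, which meets a sphere at most twice. Hence $|\mathcal O|\le2\cdot3^{d-1}$. Every irreducible group has $|W|\ge(d+1)!$. So a trivial stabilizer is possible only if $d=2$ and $|W|=6$. Then $\mathcal O$ is the regular hexagon $\mathsf S_3$.

Otherwise some root is orthogonal to $v$. Consider the invariant quartic $q(u)=\int(u,\eta)^4d\omega$. Since $\nabla q(v)=4a^2v$, the point $v$ is critical for $q$ on its sphere. For $w\perp v$ with $|w|=|v|$,

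$$\frac{d^2}{dt^2}\,q(v\cos t+w\sin t)\Big|_{t=0}=4a^2|v|^2(3\theta(w)-1). \tag{9}$$

This is positive in root directions, so $q$ is not a multiple of $|u|^4$. Thus 4 is a degree of $W$. By [13, §3.7], $W$ is $A_d$ with $d\ge3$, or $B_d$, or $D_d$. Except for $D_4$, we have $q=c_0|u|^4+c_1\sum u_i^4$ with $c_1\ne0$.

*Type $A_{n-1}$.* Criticality gives $v_i^3=bv_i+b'$. Since $-v$ is a permutation of $v$, summation gives $b'=0$. After scaling, $v$ has $k$ entries $1$, $k$ entries $-1$, and zeros elsewhere.

When $v_i=v_l$, the derivative (9) in the direction $e_i-e_l$ has the sign of $c_1(3v_i^2-1)$. So repeated zero entries and repeated nonzero entries cannot both occur. If there is at most one zero, we obtain $\mathsf S_n$. If $k=1$, we obtain $\mathsf Q$ for $n=4$ and case 3 for $n\ge5$.

*Type $B_d$, or $D_d$ with $d\ge5$.* In the same way, $v$ has $k$ entries $\pm1$ and zeros elsewhere, with $k\in\{1,d-1,d\}$. The first two values give $\mathsf X_d$, $\mathsf Q$ or case 1. For $B_d$ the last gives a cube, which is excluded because its edge reflections generate a reducible group. For $D_d$ it gives case 2, with $d$ even by central symmetry.

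*Type $D_4$.* The twelve root lines form three orthogonal frames, and lines in different frames are not orthogonal. If a nonzero vector does not have an eight-point orbit, the roots orthogonal to it form a system $A_2$ or $A_1^k$, $0\le k\le3$. In either case there is a root line $L$ such that the vector has nonzero components on the three root lines orthogonal to $L$.

Suppose this applies both to $v$ and to an admissible $\eta$. Move $\eta$ by $W$ until the two lines $L$ agree. The three commuting reflections then produce at least four values, a contradiction.

So either $\mathcal O$ has eight points and is $\mathsf X_4$, or, by triality, we may assume that $e_1$ is admissible. In the latter case $v$ has $k$ entries $\pm1$ and zeros elsewhere. The values $k=1,4$ give $\mathsf X_4$, and $k=3$ gives case 1.

For $v=(1,1,0,0)$, the roots $e_1-e_2$ and $e_3\pm e_4$ are an orthogonal basis of $v^\perp$. The invariant quartics are spanned by $|u|^4$ and the harmonic polynomials $\sum u_i^4-\frac12|u|^4$ and $u_1u_2u_3u_4$. The last two vanish at $v$. Hence the spherical Laplacian of $q$ vanishes there, contrary to (9). ∎

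**Proof of Theorem 2.1(a):** Factors of rank one are $\mathsf X_1$. Fix a factor $\mathcal M_j$ of higher rank, and write

$$\lambda=\lambda_j,\qquad \tau=V(\lambda)^2,\qquad \rho=(1-1/\lambda)/\tau.$$

We have $\lambda=\sum_{i\ge0}\tau^i/(2i+1)$. Kaluza's theorem [14] states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Computing the first three gives

$$\rho\ge\frac13+\frac{4\tau}{45}+\frac{44\tau^2}{945}. \tag{10}$$

If a two-valued admissible vector exists, Lemma 4.1 applies. Otherwise let $\omega$ be the symmetrized law of $\xi_j$, restricted to nonzero vectors. Lemma 3.3 and (8) give $\lambda(1-\tau\theta(w))\le1$, that is, $\theta(w)\ge\rho>1/3$. So Lemma 4.1 applies again. It remains to exclude its three numbered cases.

*Case 1.* An admissible $\eta$ cannot have three nonzero coordinates. Nor can it have exactly two, since these would give the four values $\pm|\eta_1|$ and $\pm(|\eta_1|+|\eta_2|)$. So the nonzero $\xi_j$ lie on the coordinate axes and are three-valued. Take $v_j=(1,\dots,1,0)$ and $w=e_d$. Then $\bar w=0$, and $v=0$ on the support of $w$. Inequality (8) gives $\lambda\le1$, which is false.

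*Case 2.* Obtain $v'$ from a memory $v$ by reversing one coordinate of $v_j$. Then $v'\notin\mathcal M$, $-v'\in Wv'$, and $(Tv',v')=(Tv,v)$. We compare $\Phi(Tv')$ and $\Phi(Tv)$ on each $W_j$-orbit of types.

If $\xi_j$ has a zero coordinate, its orbit is invariant under a single sign change, so the two averages agree.

Suppose that $\eta=\xi_j$ has no zero coordinate. Choose $u\in\mathcal M_j$ with all products $u_i\eta_i$ positive or, if parity forbids this, all but one at a position of our choice. Group the coordinates in pairs, whose signs can be reversed independently. At most two pairs can have a nonzero sum of products. Hence $d=6$, one product is negative, and its pair has equal moduli. The pair was arbitrary, so $\eta$ is a multiple of a sign vector with product $-1$.

Such a type is three-valued, so $\xi\in E_j$. Counting sign vectors, the difference of the two averages is, for some $y>0$ and $z=g(y)^2$,

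$$\frac{\Phi(3y)+15\Phi(y)-6\Phi(2y)}{16}=\frac1{16}\log\frac{1+3z}{(1-z)^3(1+z)^6}.$$

The logarithm vanishes at $z=0$. Its derivative is $3\left(\frac1{1+3z}+\frac1{1-z}-\frac2{1+z}\right)$, which is nonnegative by convexity of $1/x$. Thus $\int\Phi(Tv')\ge\int\Phi(Tv)$, contradicting Lemma 3.4(c).

*Case 3.* An admissible vector has only two distinct coordinates. By Lemma 3.3, the types are a fixed multiple of the centred indicators of sets $S\subset\{1,\dots,n\}$.

Take $v_j=e_1-e_2$, $w=e_3-e_4$ and $w'=e_1+e_2-\frac2n(1,\dots,1)$. On the orbit $|S|=k$, let $\pi_k$ be the probability that $v\ne0$, that is, that $S$ separates 1 from 2. Let $\theta_k,\theta'_k$ be the fractions of the second moments of $w,w'$ carried by this event. Counting subsets gives

$$\pi_k=\frac{2k(n-k)}{n(n-1)},\qquad \theta_k=\frac{2(k-1)(n-k-1)}{(n-2)(n-3)},\qquad \theta'_k=\frac{(n-2k)^2}{n(n-2)}.$$

Consequently

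$$2(n-3)\theta_k+n\theta'_k=n-2,\qquad \pi_k=\frac{1-\theta'_k}{2}+\frac{1+\theta'_k}{2(n-1)}. \tag{11}$$

By irreducibility, this orbit contributes $x_kI$ to $\int\xi_j\otimes\xi_j$, where $x_k\ge0$ and $\sum x_k=1$. On the orbit, $w'$ has mean zero and is constant on $\{v\ne0\}$. The mean of $(1-v^2)(w'-\bar w')^2$ is therefore $1-\tau\theta'_k/(1-\tau\pi_k)$ times that of $w'^2$. So (8) yields

$$\sum x_k\theta_k\ge\rho,\qquad \sum x_k\frac{\theta'_k}{1-\tau\pi_k}\ge\rho. \tag{12}$$

Let $n=5$. The triples $(\theta_k,\theta'_k,\pi_k)$ are $(0,\frac35,\frac25)$ and $(\frac23,\frac1{15},\frac35)$. By the first inequality, the second triple has total weight $x\ge3\rho/2$. Since $(1-2\tau/5)/(1-3\tau/5)\le1+\tau/2$, the second inequality gives

$$\left(1-\tfrac{2\tau}5\right)\rho\le\tfrac35-x\left(\tfrac8{15}-\tfrac\tau{30}\right)\le\tfrac35-\rho\left(\tfrac45-\tfrac\tau{20}\right).$$

Thus $3\rho(1-\tau/4)\le1$. But (10) gives $3\rho>1+\tau/4+\tau^2/12\ge(1-\tau/4)^{-1}$.

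Let $n\ge6$, and put $\delta=\rho-1/3$. By (11) and (12), $\sum x_k\theta'_k\le1/3-\delta$, so $\delta\le1/3$. Also $\pi_k\le(3-2\theta'_k)/5$. The function $f(y)=y/(1-\tau(3-2y)/5)$ is increasing and concave for $y\ge0$. Hence (12) gives $\rho\le f(1/3-\delta)$, or

$$2\delta\le\tau\left(\tfrac13+\delta\right)\left(\tfrac7{15}+\tfrac{2\delta}5\right)\le\tau\left(\tfrac7{45}+\tfrac{11\delta}{15}\right).$$

By (10), $\delta\ge\frac{4\tau}{45}(1+\tau/2)$. It follows that $4(1+\tau/2)(2-11\tau/15)\le7$. The left side is concave and equals $8$ and $7.6$ at $\tau=0$ and $\tau=1$. This contradiction finishes the proof. ∎

**Corollary 4.2:** If $v^1,\dots,v^p$ are linearly independent, $p\ge3$, and $\{\pm v^\mu\}$ is weakly perfect, then the $v^\mu$ are orthogonal and have equal norms.

**Proof:** A factor of dimension $d_j$ has at least $2d_j$ points, so $\prod2d_j\le2\sum d_j=2p$. For $p\ge3$ this allows only one factor. By irreducibility, $\sum v^\mu\otimes v^\mu$ is a multiple of the identity on $E$. A basis with this property is orthogonal and has equal norms. ∎

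## 5 Construction of perfect networks

Let $T$ be constant on the products of finitely many patches. Let $\mathcal M$ be a finite set of equilibria of equal norm, all of whose edges satisfy (4). Then

$$\frac d{dt}(v,\alpha)=r_\alpha(v)\,(v,\alpha),$$

where the *rate* $r_\alpha$ is a continuous function of the patch averages of $v$.

**Lemma 5.1:** Suppose that, for each $u\in\mathcal M$ and each equilibrium $z\ne u$ in $\overline{C_u}$, some edge $\alpha$ at $u$ satisfies $(z,\alpha)=0$ and $r_\alpha(z)>0$. Then every point of $C_u$ converges to $u$, and $\mathcal M$ is perfect.

**Proof:** Deviations from the patch averages $y$ decay like $e^{-t}$. The averages eventually stay in a compact subset of the open cube. There $\dot y_i=-\mu_i\partial_iH$, with $\mu_i$ between two positive constants. So $-\dot H\ge c|\nabla H||\dot y|$, and $\dot H=0$ only if $\dot y=0$. For analytic $H$, these conditions imply that a bounded trajectory converges to a point, by the Łojasiewicz argument [15, Theorem 2.2].

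The cell $C_u$ is defined by $(v,\alpha)>0$ for the edges $\alpha=u-u'$, so it is invariant. The limit is therefore an equilibrium $z\in\overline{C_u}$. If $z\ne u$, one of the positive quantities $(v,\alpha)$ would tend to zero while eventually increasing. ∎

### 5.1 Cross-polytopes

**Proposition 5.2:** Let $\varepsilon^1,\dots,\varepsilon^p$, $p\ge2$, be independent fair signs on $K$. For $1<\lambda\le3/2$, the set $\{\pm V\varepsilon^\mu\}$ is perfect for the Hebbian kernel $T=\lambda\sum\varepsilon^\mu\otimes\varepsilon^\mu$.

**Proof:** Put $m_\mu=(v,\varepsilon^\mu)$ and fix $\mu\ne1$. Let $Z=\lambda\sum_{\nu\ne1,\mu}m_\nu\varepsilon^\nu$ and $\psi(t)=\mathbb E\,g(t+Z)$. Then

$$\frac d{dt}(m_1\pm m_\mu)=-(m_1\pm m_\mu)+\psi(\lambda(m_1\pm m_\mu)).$$

Since $\psi$ is odd, (4) holds. The rates are $-1+\lambda\varphi(\lambda(m_1\pm m_\mu))$, where $\varphi(t)=\psi(t)/t$.

By symmetry of $Z$, we have $\psi(t)=\sinh2t\;\mathbb E[D^{-1}]$ with $D=\cosh2t+\cosh2Z$. Use $\mathbb E[D^{-2}]\ge(\mathbb E[D^{-1}])^2$ and $\coth x-1/x<x/3$. For $t>0$ they give

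$$\frac{\varphi'(t)}{\varphi(t)}\le2\coth2t-\frac1t-2\psi(t)<2t\left(\frac23-\varphi(t)\right).$$

Thus, if $\varphi(t_0)\ge2/3$, then $\varphi$ decreases strictly on $[0,t_0]$.

Consider an equilibrium with $m_1\ge\max_\nu|m_\nu|$ and some $m_\mu\ne0$, $\mu\ne1$. We may assume $m_\mu>0$. Then $\varphi(\lambda(m_1+m_\mu))=1/\lambda\ge2/3$, so the rate of $m_1-m_\mu$ is positive. At an equilibrium this forces $m_1=m_\mu$, as Lemma 5.1 requires. The remaining equilibria in the closed cell are the memory and the origin. At the origin all rates equal $\lambda-1$. ∎

### 5.2 Balanced codes

**Proposition 5.3:** Divide $K$ into $n\ge2$ equal patches, and let $y_i$ be the patch averages. Define $(Tv)_i=\lambda(y_i-2\sum_ly_l)$. For all sufficiently large $\lambda$, the set $V\mathsf S_n$ is perfect.

**Proof:** Each edge exchanges two entries: $1$ and $-1$ for even $n$, or $0$ and $\pm1$ for odd $n$. The hyperplanes $y_i=y_l$ are invariant. At an equilibrium on one of them, the rate is $\lambda(1-y_i^2)-1$.

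At any equilibrium,

$$y_i-\lambda^{-1}\operatorname{artanh}y_i=b,\qquad b=2\sum y_l.$$

We have $|b|<1$, since otherwise every $y_i$ would have the sign opposite to $b$. The points $\pm\sqrt{1-1/\lambda}$ divide $(-1,1)$ into three intervals, and we take the middle one to be open. Each contains at most one solution of the first equation. As $\lambda\to\infty$, these solutions are $-1+o(1)$, $b+o(1)$ and $1+o(1)$, uniformly in $b$. If they occur $n_-,n_0,n_+$ times, then

$$n_--n_+=\left(n_0-\tfrac12\right)b+o(1).$$

Suppose $n_0\ge2$. Then $|n_+-n_-|\le n_0-1$, so $n_\pm\le(n-1)/2$. The middle value therefore occupies the central position or positions of the sorted list. For any closed cell containing the equilibrium, some edge exchanges two entries that carry the middle value. Its rate is positive.

Suppose $n_0\le1$. Then $n_+=n_-$ and $b=o(1)$. Regard the three solutions as functions of $b\in[-\frac12,\frac12]$. Their derivatives are $o(1)$, $1+o(1)$ and $o(1)$. So $\sum y_l-b/2$ has derivative $n_0-\frac12+o(1)$, and its only zero is $b=0$. The equilibrium is then a memory. Lemma 5.1 applies. ∎

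### 5.3 The cuboctahedron

Divide $K$ into three patches of measure $a$ and four of measure $b$. Label the first three by $\zeta=e_1,e_2,e_3$. Label the others by the vectors $\zeta=\frac12(\pm1,\pm1,\pm1)$ with an even number of minus signs, and let $\chi$ be the indicator of their union.

The functions $m\cdot\zeta$, $m\in\mathbb R^3$, are orthogonal to $\chi$ and have squared norm $(a+b)|m|^2$. Let $P$ project onto them. With $\ell=\lambda V$, choose

$$b=\left(2-\tfrac9{10}\ell^2\right)a,\qquad T=\lambda P-\frac9{4b}\,\chi\otimes\chi.$$

**Proposition 5.4:** For $\lambda>1$ sufficiently close to 1, the twelve patterns $V\,m\cdot\zeta$, $m\in\mathsf Q$, form a perfect set.

**Proof:** These patterns take values in $\{0,\pm V\}$, so they are equilibria. Every field has the form $x\cdot\zeta-c\chi$. The edge reflections $x_i\leftrightarrow\pm x_j$ permute the last four labels, and permute the first three up to sign. This gives (4).

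Equilibria correspond to the critical points of

$$J(x)=a\sum_i\Phi(x_i)+b\min_c\Big\{\sum_\zeta\Phi(x\cdot\zeta-c)+\tfrac29c^2\Big\}-\frac{a+b}{2\lambda}|x|^2,$$

where the second sum runs over the last four labels. The minimizing $c$ is invariant under the edge reflections, so its normal derivative vanishes on their mirrors. Hence the rate at an equilibrium on a mirror is a positive multiple of the second normal derivative of $J$.

The function $J$ is also even, so it is invariant under all signed permutations. Near zero it is thus analytic in the elementary symmetric functions $q_1,q_2,q_3$ of $t_i=x_i^2$. Using $\Phi(y)=y^2/2-y^4/12+y^6/45+O(y^8)$, we find

$$\begin{aligned}J={}&\tfrac{a+b}2\left(1-\tfrac1\lambda\right)q_1-\tfrac1{12}\left[(a+\tfrac b4)q_1^2+(b-2a)q_2\right]\\&+\tfrac1{45}\left[(a+\tfrac b{16})q_1^3+(\tfrac{3b}4-3a)q_1q_2+3(a+b)q_3\right]-\tfrac{9b}{80}q_3+O(|x|^8).\end{aligned}$$

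The last displayed term comes from the minimization over $c$, since $\sum_\zeta g(x\cdot\zeta)=-x_1x_2x_3+O(|x|^5)$.

Every equilibrium satisfies $\int v\operatorname{artanh}v=(Tv,v)\le\lambda\|v\|^2$, and so

$$\|v\|^4\le\int v^4\le3(\lambda-1)\|v\|^2. \tag{13}$$

Thus all equilibria tend to zero as $\lambda\downarrow1$. Since $b-2a\to0$, the equation $x\cdot\nabla J=0$ shows that all nonzero equilibria have asymptotically the same $q_1$. This is the value for a memory, so $q_1=(2+o(1))\ell^2$.

Fix a nonzero equilibrium and write $J_i=\partial J/\partial q_i$ there. The expansion gives $J_2=a\ell^2/120+o(\ell^2)$ and $J_3=-a/40+o(1)$. Therefore $L(t)=J_2+J_3t$ satisfies

$$L(0)>0,\qquad L(t)<0\ \text{ for }t\ge q_1/3.$$

For distinct $i,j,k$, put $D_i=J_1+J_2(t_j+t_k)+J_3t_jt_k$. Then

$$\partial J/\partial x_i=2x_iD_i,\qquad D_i-D_j=(t_j-t_i)L(t_k).$$

The closed cell of $(1,1,0)$ is $\{x_1,x_2\ge|x_3|\}$. By symmetry, assume $x_1\ge x_2\ge x_3\ge0$, so that $L(t_1)<0$. On the mirror $x_2=x_3$, the rate has the sign of $D_2-2x_3^2L(t_1)$. There are three cases.

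- If $x_3>0$, then $D_2=D_3=0$. Hence $x_2=x_3$, and the rate is positive.
- If $x_2>x_3=0$, then $D_1=D_2=0$. Hence $x_1=x_2$, $c=0$ and $x_1=\lambda g(x_1)$. This is the memory.
- If $x_2=x_3=0$, then $D_1=0$ and $D_2=t_1L(0)>0$. The rate is positive.

At the origin all rates equal $\lambda-1$. Lemma 5.1 applies. ∎

**Proof of Theorem 2.1(b):** The three propositions realize every factor, since $\mathsf X_1$ is similar to $\mathsf S_2$. Place the networks on disjoint regions with no connections between them, and divide each kernel by the measure of its region. Both the dynamics and the nearest memory problem split over the regions. Choosing their measures gives any prescribed relative scales. ∎

## 6 Orthogonal memories and the Hebb rule

Theorem 2.1 describes shapes. For the memories studied in [1] we can also identify the patterns themselves. Let $\varepsilon^1,\dots,\varepsilon^p$ be orthogonal $\pm1$-valued functions, and put $\mathcal M_\lambda=\{\pm V(\lambda)\varepsilon^\mu\}$.

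**Theorem 6.1:** For $p\ge5$ the following are equivalent.

(i) For some $\lambda>1$, some kernel makes $\mathcal M_\lambda$ weakly perfect.

(ii) $\int\prod_{\mu\in S}\varepsilon^\mu=0$ for every nonempty proper subset $S\subset\{1,\dots,p\}$ of even size.

(iii) For all $\lambda>1$ sufficiently close to 1, the Hebbian kernel $\lambda P$ makes $\mathcal M_\lambda$ perfect.

If $\lambda\ge2.3$, no kernel makes $\mathcal M_\lambda$ perfect.

Condition (ii) says that any $p-1$ patterns become independent after multiplication by a common fair sign.

**Proof:** Under (i), the group $W$ is $D_p$. Reverse one pattern inside $S$ and one outside. Then (6) gives (ii). Clearly (iii) implies (i).

Assume (ii). The symmetrized law of the patterns is $D_p$-invariant, so (4) holds for the Hebbian kernel. Their fourth moments are those of independent signs. For $z_\mu=(v,\varepsilon^\mu)/V$ we obtain

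$$3V^{-2}\dot z_\mu=z_\mu(1-3|z|^2+2z_\mu^2)+O(V^2),$$

in $C^1$ on bounded sets. By (13), the equilibria stay bounded.

The limiting field vanishes at the origin and at the vectors with $k\ge1$ entries $\pm(3k-2)^{-1/2}$ and zeros elsewhere. Its Jacobian is the identity at the origin. At the other zeros its eigenvalues are among $-2$, $-2/(3k-2)$ and $4/(3k-2)$.

For small $V$ there is therefore exactly one equilibrium near each zero, and no other. By uniqueness it lies on every mirror of $D_p$ containing that zero. For $k\ge2$, the rescaled rate across a mirror between two nonzero entries tends to $4/(3k-2)>0$. The case $k=1$ gives the memories, and at the origin the rates are $\lambda-1$. Lemma 5.1 yields (iii).

Finally, suppose that $\lambda\ge2.3$ and that $\mathcal M_\lambda$ is perfect for $T$. Let $E_0$ be the span of the first three patterns. For $h\in E_0$ we have $-h\in Wh$. By Lemma 3.4(a) and (ii), $Tg(h)=\lambda Pg(h)\in E_0$. So, whatever the kernel, the field equation on $E_0$ is the Hebbian one for three independent patterns.

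It has the mixture equilibrium of [7], namely $h=a(\varepsilon^1+\varepsilon^2+\varepsilon^3)$ with $4a=\lambda(g(3a)+g(a))$. Since $g(3)+g(1)>1.75$, we have $a>1$. The radial eigenvalue is negative by concavity. The other two equal $\lambda\operatorname{sech}^2a-1$, which is negative because

$$4a\operatorname{sech}^2a\le4\operatorname{sech}^21<1.7<g(3a)+g(a).$$

For small $\delta>0$, the cue $g(h)+\delta\varepsilon^1$ thus converges to $g(h)$. Its unique nearest memory is $V\varepsilon^1$, a contradiction. ∎

## 7 Approximate retrieval

For two-valued patterns, the obstruction is quantitative and does not need symmetric synapses. The *margin* of a cue is its distance to the second nearest pattern minus its distance to the nearest. We write $\|T\|$ for the operator norm.

**Theorem 7.1:** Let $\mathcal M=-\mathcal M$ be a nonempty finite set of $\pm V$-valued patterns, $0<V<1$. Suppose either that $\mathcal M$ is not similar to a product of factors $\mathsf X_p$ and $\mathsf S_{2k}$, or that it is a family as in Theorem 6.1 violating (ii).

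Then there is $c>0$, depending only on $\mathcal M$, with the following property. For every bounded kernel, symmetric or not, that has these patterns as equilibria, some cue of margin at least $c/(1+\|T\|)$ fails to converge to its nearest pattern.

**Proof:** Every such kernel acts on $E=\operatorname{span}\mathcal M$ as the scalar $\lambda$ for which $V=V(\lambda)$.

Suppose first that $E$ contains a $\pm V$-valued $z\notin\mathcal M$. Let $u$ be a pattern nearest to $z$. The cue $(2z+u)/3$ has $u$ as its unique nearest pattern, with a margin independent of $T$. Its trajectory stays in $\operatorname{span}\{z,u\}$ and follows $\dot y=-y+g(\lambda y)$ pointwise. It converges to $z$.

Suppose next that, for some edge $\alpha=u-u'$, a point $z\in\Omega$ with exactly these nearest patterns has $(g(\lambda z),\alpha)=2\kappa\ne0$. We may assume $\kappa>0$. The vector field is $L$-Lipschitz with $L=1+\|T\|$, and its norm is at most 2 on $B$.

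Start at $v(0)=z-c_1\alpha/L$. If $c_1,c_2$ are small, depending only on $\mathcal M$, then $\frac d{dt}(v,\alpha)\ge\kappa$ for $t\le c_2/L$, and $u,u'$ remain the two nearest patterns. Take $c_1\|\alpha\|^2\le\kappa c_2/2$. Then $v(0)$ is nearest to $u'$ and $v(c_2/L)$ is nearest to $u$, both with margin at least $c/L$. These cues lie on one trajectory, so one of them fails.

If neither situation occurs, analyticity gives (4) for the kernel $\lambda P$. The proof of (6) then applies with $R=E$. Thus $W$ maps $\mathcal M$ to $\pm V$-valued elements of $E$, and hence to itself. For an orthogonal family this gives (ii).

In general, $\mathcal M$ is now a $W$-orbit. Each type is two-valued on it, and so lies in a single $E_j$. Lemma 4.1 applies to every factor of rank at least two. Apart from $\mathsf X_p$, $\mathsf S_{2k}$ and case 2, its orbits all contain a regular hexagon. They admit no two-valued vector, since some $W$-image of it would be nonconstant on the hexagon and take three values.

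In case 2, the analysis of admissible vectors in Section 4 shows that a two-valued one has a zero coordinate. Its other signs are then free, so it lies on a coordinate axis. Reversing one coordinate of a memory gives a $\pm V$-valued element of $E\setminus\mathcal M$, which was excluded. So all factors are $\mathsf X_p$ or $\mathsf S_{2k}$, contrary to the hypothesis. ∎

**Remark:** Suppose that $T$ is symmetric and positive semidefinite, and that the patterns are attractors. They are then local minima of $H$, and the second variation gives $\|T\|\le1/(1-V^2)$. For this whole class of kernels, failure occurs at a margin bounded below in terms of $\mathcal M$ alone.

## 8 Finite networks

A finite set $K$ with the uniform measure gives the graded response network with finitely many neurons, self-connections being allowed. Theorem 2.1(a), Corollary 4.2 and Theorems 6.1 and 7.1 hold there unchanged.

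Each basic configuration also has a finite realization. We need $2^p$ neurons in Proposition 5.2 and $n$ in Proposition 5.3. In Proposition 5.4 it suffices to choose $\ell^2$ rational and repeat neurons.

The continuum has one additional feature. There, correct retrieval of the $\pm1$-valued cues already forces the classification. In a finite network those cues are not dense, and our argument needs graded cues.

## 9 Conclusions

For networks with tanh response, bounded symmetric synapses and no external input, we proved:

- **Symmetry:** a finite perfect set of memories is an orbit of a finite reflection group.
- **Classification:** up to similarity, the perfect sets on a continuum are exactly the products of cross-polytopes, balanced codes and cuboctahedra.
- **Hebb rule:** for five or more orthogonal two-valued patterns, it is perfect at small amplitudes whenever any kernel is perfect at any amplitude.
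- **Graded response:** any finite number $p\ge5$ of independent two-valued patterns is retrieved perfectly by the Hebb rule for $1<\lambda\le3/2$, and by no kernel for $\lambda\ge2.3$.

We have not determined the exact transition between these two bounds. Nor have we treated other response functions or external inputs.
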